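\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[noend,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AAF}{\textsf{AAF}}
\newcommand{\dbs}{\mathrm{dbs}}
\newcommand{\Dis}{\mathit{Dis}}
\newcommand{\Cat}{\mathit{Cat}}
\newcommand{\Bur}{\mathit{Bur}}
\newcommand{\one}[1]{\langle #1\rangle}
\newcommand{\Zx}{\mathbb{Z}[[x]]}
\newcommand{\PTIME}{\textbf{PTIME}}
\newcommand{\PSPACE}{\textbf{PSPACE}}
\newcommand{\Winner}{\textsc{Winner}}
\newcommand{\Possible}{\textsc{Possible}}
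\newcommand{\Necessary}{\textsc{Necessary}}

\title{On Having the Last Word:\\ Debates under Ranking-based Semantics in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players build an argumentation framework by choosing, separately for each of their arguments, what it attacks. The proponent wins if an argument $a$ ends up at least as strong as an argument $b$. We ask for which ranking-based semantics the order of speaking is irrelevant. Under the discussion-based semantics it is always irrelevant, and a winning strategy can be computed in polynomial time, also in the presence of cycles. Conversely, take any semantics that satisfies totality, independence, counter-transitivity and strict counter-transitivity. If it differs from the discussion-based semantics on a single acyclic framework, then some debate is won by whoever speaks last, and deciding the winner is \PSPACE-hard. Among the semantics with these four properties whose strict preferences are visible at finite depth, the discussion-based semantics is the only one for which the order is irrelevant. We show that the finite-depth condition cannot be dropped.
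\end{abstract}

\section{Introduction}

An abstract argumentation framework (\AAF) \cite{Dung} is a directed graph whose vertices are arguments and whose edges are attacks. A \emph{ranking-based semantics} orders the arguments of each \AAF{} by strength. Well-known examples are the \emph{categoriser} semantics \cite{BH,Pu} and the \emph{burden-based} and \emph{discussion-based} semantics \cite{ABN}. Such semantics are usually compared by means of postulates, but the standard postulates do not single out the discussion-based semantics: in the study of Bonzon et al.~\cite{BDKM}, every postulate that it satisfies is satisfied by the burden-based semantics as well.

Bl\"umel, Sauerwald, Skiba and Thimm \cite{BSST} recently showed that two arguments of a given \AAF{} can be compared under the discussion-based semantics in polynomial time. They also exhibit two arguments that are equally strong although the frameworks around them are not isomorphic \cite[Example~3.7]{BSST}. The two frameworks differ by redirecting one defender from one attacker to another. This example has a strategic reading. A participant who has to aim a defending argument does not need to know where the other defenders are aimed.

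In this paper, we ask how far this observation reaches. We consider \emph{debates}, in which the \AAF{} is produced by two opposing players. Each argument belongs to a player, who selects its set of targets from a menu, and choices for different arguments do not constrain each other. A semantics is \emph{order-invariant} if the winner never depends on the order in which the choices are made. Which semantics are order-invariant, and how hard is it to find the winner? We study these questions for the \emph{regular} semantics, by which we mean those satisfying four postulates from \cite{ABN,BDKM}: totality, independence, counter-transitivity and strict counter-transitivity. The three semantics above are regular. We do not assume that a semantics is given by numerical scores or by a formula.

To the best of our knowledge, these questions have not been asked before. Bonzon and Maudet \cite{BM} investigate when the outcome of a multiparty persuasion protocol is predetermined, and competitive games about the acceptance of an issue are the subject of strategic argumentation \cite{GMO}. Debates with a single player include incomplete \AAF{}s \cite{BNRS}, for which Skiba, Mailly and Delobelle \cite{SMD} define rankings, among other ways by aggregating the rankings of all completions. The closest algorithmic work is on optimising PageRank by selecting links \cite{CJB,FABG}, where one controller solves a Markov decision process. We borrow this dynamic-programming view, together with the fixed-point method for discounted games \cite{Shapley,Puterman}. In our setting, the discount factor is negative and infinitesimal, and the bound on walk lengths from \cite{BSST} makes the iteration finite. Characterising a centrality by its invariance under local graph operations is also a known idea \cite{AT,WS}. Here, the invariance is derived from a requirement on debates, and any failure of it yields a hardness proof.

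\medskip\noindent Our contributions are the following.
\begin{itemize}
\item {[Order-Invariance]} Under the discussion-based semantics, one player of each debate has a winning strategy that can be announced in advance. \hfill(Section~\ref{sec:series})
\item {[Complexity of Discussion-based Debates]} Such a strategy is computable in polynomial time, and deciding the winner is \PTIME-complete. In particular, one can decide in polynomial time whether $a$ is at least as strong as $b$ in some, or in every, completion of an incomplete \AAF. \hfill(Section~\ref{sec:algorithm})
\item {[Dichotomy]} Every regular semantics either agrees with the discussion-based semantics on all acyclic \AAF{}s, or it is not order-invariant and deciding the winner is \PSPACE-hard. In the second case, the two problems on incomplete \AAF{}s are \textbf{NP}-hard and \textbf{coNP}-hard. The second case includes the categoriser and the burden-based semantics. \hfill(Sections~\ref{sec:redistribution} and~\ref{sec:hardness})
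\item {[Characterisation]} The discussion-based semantics is the only regular, order-invariant semantics whose strict preferences are visible in finite unfoldings. Without the last condition, the only freedom is to break ties in cyclic \AAF{}s, and this freedom does exist. \hfill(Section~\ref{sec:characterisation})
\end{itemize}
Sections~\ref{sec:background} and~\ref{sec:debates} provide the background and introduce debates. Section~\ref{sec:conclusion} concludes.

\section{Background and Basic Notions}\label{sec:background}

By $\Zx$ we denote the ring of formal power series with integer coefficients. A non-zero series is \emph{positive} if its lowest non-zero coefficient is positive, and $f>f'$ means that $f-f'$ is positive. This is the lexicographic order on coefficient sequences. Sums and products of positive series are positive. We write $[f]_k$ for the polynomial formed by the terms of $f$ of degree less than $k$. Since $f\ge f'$ implies $[f]_k\ge[f']_k$, truncation commutes with finite maxima and minima.

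We use the following complete problems. Evaluating a circuit of binary NAND gates is \PTIME-complete under logspace reductions \cite{GHR}. Deciding whether a graph has an independent set of a given size is \textbf{NP}-complete \cite{GJ}. Finally, consider closed quantified Boolean formulas with $k$ alternating blocks of quantifiers, whose matrix is a 3-CNF $\varphi$ if the innermost block is existential, and the negation of a 3-CNF $\varphi$ otherwise. For fixed $k\geq 1$, deciding their truth is $\Sigma^p_k$-complete if the outermost block is existential and $\Pi^p_k$-complete if it is universal. For unbounded $k$, it is \PSPACE-complete \cite{Stockmeyer,Wrathall}.

\section{Abstract Argumentation and Debates}\label{sec:debates}

\subsection{Ranking-based Semantics}

An \AAF{} is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. The set of attackers of $v$ is $v^-=\{u\mid (u,v)\in R\}$. A \emph{ranking-based semantics} $\rho$ assigns to every $F$ a preorder $\succeq^\rho_F$ on $A$, with strict part $\succ^\rho_F$ and symmetric part $\simeq^\rho_F$. We omit indices that are clear from the context.

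\begin{definition}[\cite{ABN}]
Let $T_i(v)$ be the number of walks of length $i$ that end in $v$, so that $T_0(v)=1$ and $T_{i+1}(v)=\sum_{u\in v^-}T_i(u)$. Let $\Dis_i(v)=(-1)^iT_i(v)$. The \emph{discussion-based semantics} $\dbs$ sets $a\succeq^{\dbs}_F b$ iff $(\Dis_i(a))_{i\ge1}$ is lexicographically at least $(\Dis_i(b))_{i\ge1}$.
\end{definition}

\begin{proposition}[{\cite[Theorems~7.3 and~7.4]{BSST}}]\label{prop:horizon}
If $a\not\simeq^{\dbs}_F b$, then $\Dis_i(a)\ne\Dis_i(b)$ for some $i\le2|A|-1$. Whether $a\succeq^{\dbs}_F b$ holds is decidable in polynomial time.
\end{proposition}

The \emph{categoriser} semantics ranks by the unique positive solution of $\Cat(v)=1/(1+\sum_{u\in v^-}\Cat(u))$, where larger is stronger \cite{BH,Pu}. The \emph{burden-based} semantics ranks by the sequences given by $\Bur_0(v)=1$ and $\Bur_{i+1}(v)=1+\sum_{u\in v^-}1/\Bur_i(u)$, where lexicographically smaller is stronger \cite{ABN}.

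\begin{definition}\label{def:regular}
A ranking-based semantics is \emph{regular} if it satisfies the following postulates.
\begin{itemize}
\item \emph{Totality:} every $\succeq_F$ is total.
\item \emph{Independence:} if $F$ and $F'$ have no common argument, then $\succeq_{F\cup F'}$ agrees with $\succeq_F$ on the arguments of $F$.
\item \emph{Counter-transitivity} (CT): if there is an injection $\iota\colon a^-\to b^-$ with $\iota(u)\succeq_F u$ for all $u\in a^-$, then $a\succeq_F b$.
\item \emph{Strict counter-transitivity} (SCT): if, moreover, $\iota$ is not surjective or $\iota(u)\succ_F u$ for some $u$, then $a\succ_F b$.
\end{itemize}
\end{definition}

All three semantics above are regular. Independence holds because their scores are computed componentwise, and for the other postulates see \cite[Propositions~2, 4 and~5]{BDKM}.

\subsection{Debates}

\begin{definition}
A \emph{debate} consists of a finite set $A$ of arguments, two distinct arguments $a,b\in A$ and, for every $u\in A$, an \emph{owner} (Pro or Opp) and a non-empty \emph{menu} $M_u\subseteq2^A$. A \emph{play} $\sigma$ selects a set $\sigma(u)\in M_u$ for every $u$. It yields the \AAF{}
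\[
F_\sigma=(A,\{(u,v)\mid v\in\sigma(u)\}).
\]
Under a semantics $\rho$, Pro wins the play if $a\succeq^\rho_{F_\sigma}b$, and Opp wins it otherwise.
\end{definition}

A \emph{schedule} divides $A$ into a sequence of possibly empty \emph{rounds}. The rounds belong alternately to the two players, and each contains only arguments of its player. In each round, that player fixes $\sigma$ on the arguments of the round, knowing all earlier choices. This is a finite game of perfect information, so exactly one player, the \emph{winner}, has a winning strategy.

\begin{definition}
A semantics is \emph{order-invariant} if every debate has the same winner for all its schedules.
\end{definition}

\begin{example}\label{ex:running}
Let $a_1,a_2$ attack $a$, let $b_1,b_2$ attack $b$, and let $w$ attack $b_1$ and $b_2$. These seven arguments have one-element menus. In addition, Pro owns $y$ and Opp owns $z$, with $M_y=M_z=\{\{a_1\},\{a_2\}\}$.

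If $y$ and $z$ get different targets, then $\Cat(a)=\Cat(b)=1/2$. If they get the same target, then $\Cat(a)=3/7$. So under the categoriser semantics, the player who chooses second wins. The same holds under the burden-based semantics, where a common target leaves $\Bur_1(a)$ unchanged and raises $\Bur_2(a)$ from $2$ to $7/3$. Under the discussion-based semantics, $a$ and $b$ have the counts $(-2,2,0,\ldots)$ in all four plays.
\end{example}

As part of an input, a menu is given by a list of triples $(L,U,k)$ with $L\subseteq U\subseteq A$ and $|L|\le k$. It consists of all $S$ such that $L\subseteq S\subseteq U$ and $|S|\le k$ for some triple in the list. This covers explicitly listed menus as well as exponentially large ones. Our central problem is the following.

\begin{center}\begin{minipage}{0.9\textwidth}
$\Winner_\rho$\\
\textbf{Input:} A debate and a schedule.\\
\textbf{Question:} Is Pro the winner under $\rho$?
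\end{minipage}\end{center}

We write $\Possible_\rho$ and $\Necessary_\rho$ for the special cases in which all arguments belong to Pro and to Opp, respectively. They ask whether $a\succeq^\rho b$ holds in some play and in every play.

An argument with a menu $\{\emptyset,S\}$ is \emph{optional}, and it is \emph{played} if $S$ is selected. A debate is \emph{simple} if every argument is optional or has a one-element menu, and the \AAF{} in which all optional arguments are played is acyclic. The maximal length of a walk in this \AAF{} is the \emph{depth} of the debate. Our upper bounds for $\dbs$ hold for all debates, and our lower bounds for other semantics hold already for simple ones.

In an \emph{incomplete} \AAF{} \cite{BNRS}, some arguments and attacks are uncertain, and a \emph{completion} keeps or deletes each of them. We assume that $a$ and $b$ are certain. The uncertain attacks of an argument are described by one triple, and deleting an uncertain argument is modelled by adding $\emptyset$ to its menu. An argument other than $a,b$ that attacks nothing lies on no walk to $a$ or $b$. Hence its presence does not affect the comparison under $\dbs$. By Lemma~\ref{lem:types} below, the same is true for every regular semantics on acyclic \AAF{}s.

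\section{Power-Series Perspective}\label{sec:series}

We collect the discussion counts of $v$ in the series $d(v)=\sum_{i\ge0}\Dis_i(v)x^i$. It has constant term $1$, so it is positive. The recursion for $T_i$ becomes
\begin{equation}\label{eq:d}
d(v)+x\sum_{u\in v^-}d(u)=1 .
\end{equation}
Fix a debate, and let $d_\sigma$ denote these series in $F_\sigma$. Under $\dbs$, Pro wins the play $\sigma$ iff its \emph{margin} $\Delta(\sigma)=d_\sigma(a)-d_\sigma(b)$ is non-negative.

Equation~\eqref{eq:d} describes an argument through its attackers, whereas the players choose targets. We therefore pass to the transposed system. Let $r(a)=1$, $r(b)=-1$, and $r(u)=0$ for all other $u$. For $g\colon A\to\Zx$ and $S\subseteq A$, write $g(S)=\sum_{v\in S}g(v)$ and define
\[
(\Phi g)(u)=
\begin{cases}
\max_{S\in M_u}\bigl(r(u)-x\,g(S)\bigr)&\text{if Pro owns }u,\\
\min_{S\in M_u}\bigl(r(u)-x\,g(S)\bigr)&\text{if Opp owns }u.
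\end{cases}
\]

\begin{lemma}\label{lem:fixed}
Let $g_0=0$ and $g_{k+1}=\Phi g_k$. There is a function $g\colon A\to\Zx$ with $\Phi g=g$ and $[g]_k=g_k$ for all $k$, where truncation is applied pointwise.
\end{lemma}
\begin{proof}
Truncation commutes with maxima and minima, so $[\Phi f]_{k+1}=\Phi([f]_k)$ for all $f\colon A\to\Zx$. We claim that $[g_{k+1}]_k=g_k$. This is trivial for $k=0$. If it holds for $k$, then
\[
[g_{k+2}]_{k+1}=\Phi([g_{k+1}]_k)=\Phi g_k=g_{k+1}.
\]
Thus the $g_k$ are the truncations of a single function $g$. Finally, $[\Phi g]_{k+1}=\Phi g_k=[g]_{k+1}$ for all $k$.
\end{proof}

From now on, $g$ denotes this fixed point. We call $V=g(A)$ the \emph{value} of the debate, and put
\[
\delta_u(S)=r(u)-x\,g(S)-g(u)\qquad(S\in M_u).
\]
Then $\delta_u(S)\le0$ if Pro owns $u$, and $\delta_u(S)\ge0$ if Opp owns $u$. A choice $S$ is \emph{optimal} if $\delta_u(S)=0$. Every menu contains an optimal choice.

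The next lemma is a version of the identity behind policy improvement in Markov decision processes \cite{Puterman}. We state it for a general right-hand side $c$, which is needed in Section~\ref{sec:characterisation}.

\begin{lemma}\label{lem:identity}
Let $\sigma$ be a play, and let $f,c\colon A\to\Zx$ satisfy $f(v)+x\sum_{u\in v^-}f(u)=c(v)$ for all $v$ in $F_\sigma$. Then
\[
f(a)-f(b)=\sum_{u\in A}c(u)\,g(u)+\sum_{u\in A}f(u)\,\delta_u(\sigma(u)).
\]
\end{lemma}
\begin{proof}
Since $v\in\sigma(u)$ iff $u\in v^-$, we have
\begin{align*}
\sum_u f(u)\,\delta_u(\sigma(u))
&=\sum_u f(u)r(u)-\sum_v g(v)\Bigl(x\sum_{u\in v^-}f(u)+f(v)\Bigr)\\
&=f(a)-f(b)-\sum_v g(v)c(v).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:saddle}
If all choices of Pro in a play $\sigma$ are optimal, then $\Delta(\sigma)\ge V$. If all choices of Opp are optimal, then $\Delta(\sigma)\le V$. Hence, for every schedule, Pro is the winner under $\dbs$ iff $V\ge0$. In particular, $\dbs$ is order-invariant.
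\end{theorem}
\begin{proof}
By \eqref{eq:d}, Lemma~\ref{lem:identity} applies with $f=d_\sigma$ and $c=1$. It gives
\begin{equation}\label{eq:margin}
\Delta(\sigma)=V+\sum_{u\in A}d_\sigma(u)\,\delta_u(\sigma(u)).
\end{equation}
Every factor $d_\sigma(u)$ is positive. If Pro chooses optimally, the summands of Pro vanish and those of Opp are non-negative. If Opp chooses optimally, the summands of Opp vanish and those of Pro are non-positive.
\end{proof}

Intuitively, the opponent can change how much an attack counts, through $d_\sigma(u)$, but cannot make an optimal choice backfire. Optimal choices do not depend on the course of the debate. The winner can therefore announce them in advance, and also wins if moves are simultaneous or hidden.

\begin{example}
In Example~\ref{ex:running} we obtain $g(a)=1$, $g(b)=-1$, $g(a_i)=-x$, $g(b_i)=x$, $g(w)=-2x^2$ and $g(y)=g(z)=x^2$. So $V=0$ and Pro wins. If we add $\emptyset$ to $M_z$, then $g(z)=0$ and $V=-x^2$, and Opp wins by staying silent.
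\end{example}

\section{Complexity of Discussion-based Debates}\label{sec:algorithm}

The value may have infinitely many non-zero terms. However, the bound of Proposition~\ref{prop:horizon} is the same for all plays, which allows us to stop the iteration after $2|A|$ steps. This yields Algorithm~\ref{alg:winner}.

\begin{algorithm}[t]
\KwIn{A debate with arguments $A$.}
\KwOut{The winner under $\dbs$, and a play $\sigma^*$ whose choices the winner should follow.}
$K\leftarrow2|A|$;\quad $g_0\leftarrow0$\;
\For{$k\leftarrow1$ \KwTo $K$}{
  \ForEach{$u\in A$}{
    $\sigma^*(u)\leftarrow$ a set $S\in M_u$ minimising (for Pro) or maximising (for Opp) $g_{k-1}(S)$\;
    $g_k(u)\leftarrow r(u)-x\,g_{k-1}(\sigma^*(u))$\;
  }
}
\lIf{$g_K(A)\ge0$}{\Return (Pro, $\sigma^*$)}
\Return (Opp, $\sigma^*$)\;
\caption{Solving a debate under the discussion-based semantics.}\label{alg:winner}
\end{algorithm}

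\begin{theorem}\label{thm:ptime}
Algorithm~\ref{alg:winner} computes the winner and a winning strategy under $\dbs$ in polynomial time. The problem $\Winner_{\dbs}$ is \PTIME-complete.
\end{theorem}
\begin{proof}
\emph{Correctness.} By Lemma~\ref{lem:fixed}, we have $g_K(A)=[V]_K$. After the last iteration, $[\delta_u(\sigma^*(u))]_K=0$ for all $u$. If a play $\sigma$ agrees with $\sigma^*$ on the arguments of Pro, truncating \eqref{eq:margin} therefore gives $[\Delta(\sigma)]_K\ge[V]_K$. If it agrees with $\sigma^*$ on the arguments of Opp, we get $[\Delta(\sigma)]_K\le[V]_K$. By Proposition~\ref{prop:horizon}, $\Delta(\sigma)$ has the same sign as $[\Delta(\sigma)]_K$. So the returned player wins by following $\sigma^*$.

\emph{Running time.} Let $n=|A|$. By induction on $k$, the coefficient of $x^i$ in $g_k(u)$ has absolute value at most $n^i$. So each polynomial has at most $2n$ coefficients, of $O(n\log n)$ bits each. To minimise a sum of weights over the sets described by a triple $(L,U,k')$, start with $L$ and add the elements of $U\setminus L$ of negative weight in increasing order, until none is left or the size is $k'$. Maximising is symmetric. Hence every step takes polynomial time.

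\emph{Hardness.} Take a NAND circuit with constant inputs whose output gate $o$ feeds no other gate. Represent the constant true by $a$ and the constant false by $b$, with $M_a=M_b=\{\emptyset\}$, and put $\bar a=b$ and $\bar b=a$. For every gate $u$ with inputs $v,w$, Pro owns an argument $u$ with menu $\{\{v\},\{w\}\}$. If $u\ne o$, then Opp owns an argument $\bar u$ with menu $\{\{\bar v\},\{\bar w\}\}$. We have $g(a)=1$, $g(b)=-1$ and
\[
g(u)=\max\{-x\,g(v),\,-x\,g(w)\}.
\]
By induction along the circuit, $g(u)$ is positive if $u$ evaluates to true and negative otherwise, and $g(\bar u)=-g(u)$ for $u\neq o$. Thus $V=g(o)$. By Theorem~\ref{thm:saddle}, Pro is the winner, for any schedule, iff the circuit evaluates to true. The construction needs only logarithmic space.
\end{proof}

\begin{corollary}\label{cor:incomplete}
Given an incomplete \AAF{} with certain arguments $a$ and $b$, one can decide in polynomial time whether $a\succeq^{\dbs}b$ holds in some completion, and whether it holds in every completion. The same is true for $a\succ^{\dbs}b$. One can also decide in polynomial time whether $a\simeq^{\dbs}b$ holds in every completion.
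\end{corollary}
\begin{proof}
The first two questions are instances of $\Possible_{\dbs}$ and $\Necessary_{\dbs}$. For the others, note that $a\succ b$ is the negation of $b\succeq a$, and that $a\simeq b$ is the conjunction of $a\succeq b$ and $b\succeq a$.
\end{proof}

The one remaining question of this kind is hard. Tractability is also lost when the choices for different arguments are coupled by a common budget.

\begin{proposition}\label{prop:limits}
For simple debates, the following problems are \textbf{NP}-complete.
\begin{enumerate}[(a)]
\item Is there a play with $a\simeq^{\dbs}b$?
\item Given $k$, is there a play with $a\succeq^{\dbs}b$ in which at most $k$ optional arguments are played?
\end{enumerate}
\end{proposition}
\begin{proof}
Membership follows from Proposition~\ref{prop:horizon}. For hardness, take an undirected graph on $\{1,\ldots,m\}$ and a number $k\le m$. Let $a$ have $k$ unattacked, non-optional attackers. Each vertex becomes an optional argument that attacks $b$ and all its neighbours with a larger number. If the set $I$ is played, then $T_1(b)=|I|$, and $T_2(b)$ is the number of edges inside $I$. So $a\simeq^{\dbs}b$ holds iff $I$ is an independent set of size $k$. For $|I|\le k$, the same condition is equivalent to $a\succeq^{\dbs}b$.
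\end{proof}

\section{Regular Semantics and Redistribution}\label{sec:redistribution}

We turn to an arbitrary regular semantics. In this section, we identify one local property that forces it to agree with $\dbs$ on acyclic \AAF{}s.

A \emph{type} is, inductively, a finite multiset of types. We write $0$ for the empty multiset, $\one t$ for the multiset whose only element is $t$, $s+t$ for the multiset sum, and $|t|$ for the number of elements of $t$. The \emph{height} of $0$ is zero, and the height of any other type is one more than the maximal height of its elements. In an acyclic \AAF, the type of an argument is $\tau(v)=\sum_{u\in v^-}\one{\tau(u)}$. Every type $t$ is the type of the root of a tree-shaped \AAF, which we call a \emph{tree of type $t$}.

\begin{lemma}\label{lem:types}
For every regular semantics $\rho$, there is a total preorder $\succeq^\rho$ on types such that, in every acyclic \AAF{} $F$, we have $u\succeq^\rho_F v$ iff $\tau(u)\succeq^\rho\tau(v)$.
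\end{lemma}
\begin{proof}
Within an acyclic \AAF, two arguments of the same type are equally strong. This follows by induction on the height, since there is a type-preserving bijection between their attackers, to which CT applies in both directions.

Now let $F,F'$ be acyclic, with arguments $u,v$ and $u',v'$ such that $\tau(u)=\tau(u')$ and $\tau(v)=\tau(v')$. If $F$ and $F'$ are disjoint, then $u\simeq u'$ and $v\simeq v'$ in $F\cup F'$. By independence, $u\succeq_F v$ iff $u'\succeq_{F'}v'$. If they are not disjoint, compare both with a renamed copy of $F$ that is disjoint from both. So the relation on types is well defined. It is a total preorder because any three types occur together in one acyclic \AAF.
\end{proof}

By the lemma, CT and SCT apply to types, with the elements of a type as its attackers. In particular, $0\succeq^\rho t$ for every type $t$.

\begin{definition}
A regular semantics $\rho$ is \emph{redistributive} if, for all types $X,s,t$,
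\begin{equation}\label{eq:redistribution}
X+\one s+\one t\ \simeq^\rho\ X+\one{s+t}+\one0 .
\end{equation}
\end{definition}

In words, the strength of an argument does not change when all defenders aimed at one of its attackers are redirected to another one. The semantics $\dbs$ is redistributive, because this redirection preserves the number of walks of each length to the root. The categoriser and the burden-based semantics are not: by the computation in Example~\ref{ex:running}, they violate \eqref{eq:redistribution} for $X=0$ and $s=t=\one0$. The postulate of distributed-defense precedence \cite{ABN} demands a strict preference in this very instance, so no regular semantics that satisfies it is redistributive.

\begin{proposition}\label{prop:acyclic}
A regular semantics is redistributive iff it agrees with $\dbs$ on all acyclic \AAF{}s.
\end{proposition}
\begin{proof}
Since $\dbs$ is regular and redistributive, it suffices to show that all such semantics induce the same preorder on types. Let $\rho$ be one of them. For a type $t=\one{t_1}+\dots+\one{t_k}$ with $k\ge1$, put
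\[
t^*=t_1+\dots+t_k\qquad\text{and}\qquad \hat t=\one{t^*}+(k-1)\one0 .
\]
Applying \eqref{eq:redistribution} $k-1$ times gives $t\simeq\hat t$. We derive two rules.

\emph{If $|s|<|t|$, then $s\succ t$.} The type $\hat t$ contains at least $|s|$ copies of $0$. Map the elements of $s$ injectively to these copies. This map is not surjective, and $0$ is a strongest type. So SCT gives $s\succ\hat t\simeq t$.

\emph{If $|s|=|t|\ge1$, then $s\succeq t$ iff $t^*\succeq s^*$.} Match the element $s^*$ of $\hat s$ with the element $t^*$ of $\hat t$, and the remaining copies of $0$ with each other. If $t^*\succeq s^*$, then CT gives $\hat s\succeq\hat t$. Otherwise $s^*\succ t^*$ by totality, and SCT gives $\hat t\succ\hat s$.

The height of $t^*$ is smaller than that of $t$. Together with $0\simeq0$, the two rules therefore determine every comparison by a recursion that does not depend on $\rho$.
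\end{proof}

Strict comparisons carry over to cyclic \AAF{}s. For $F=(A,R)$, the \emph{unfolding} $F^{(K)}$ has the arguments $(v,k)$ for $v\in A$ and $0\le k\le K$, and $(u,k)$ attacks $(v,k+1)$ whenever $(u,v)\in R$ and $k<K$. It is acyclic, and
\begin{equation}\label{eq:unfolding}
T_i((v,k))=T_i(v)\ \text{ for } i\le k,\qquad T_i((v,k))=0\ \text{ for } i>k .
\end{equation}

\begin{proposition}\label{prop:cyclic}
Let $\rho$ be regular and redistributive. In every \AAF{} $F$, $a\succ^{\dbs}_F b$ implies $a\succ^\rho_F b$.
\end{proposition}
\begin{proof}
Let $i$ be the first index at which the discussion counts of $a$ and $b$ differ, and let $K\ge i$ be odd. We work in the disjoint union of $F$ and $F^{(K+1)}$, ranked by $\rho$.

We claim that, for all $v$, we have $(v,k)\succeq v$ if $k$ is even and $v\succeq(v,k)$ if $k$ is odd. For $k=0$ this follows from CT, as $(v,0)$ is unattacked. The step from $k$ to $k+1$ is CT applied to the bijection $u\mapsto(u,k)$ between the attackers of $v$ and those of $(v,k+1)$, or to its inverse.

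By \eqref{eq:unfolding}, $(a,K)\succ^{\dbs}(b,K+1)$ holds in the unfolding. By Proposition~\ref{prop:acyclic} and independence, the same comparison holds for $\rho$ in the union. Hence
\[
a\succeq(a,K)\succ(b,K+1)\succeq b,
\]
and independence gives $a\succ^\rho_F b$.
\end{proof}

\section{Complexity of Debates under Other Regular Semantics}\label{sec:hardness}

We now show that any violation of \eqref{eq:redistribution} lets a debate multiply two bits. No numerical scores are available to add up these products, so we compare sums by matching attackers.

\begin{lemma}\label{lem:bilinear}
Let $\rho$ be regular and not redistributive. There is a constant $h_\rho$ such that the following holds. Given integers $c_{ij}$ in unary, for $0\le i\le m$ and $0\le j\le m'$, one can construct in polynomial time the arguments and menus of a simple debate of depth at most $h_\rho$, with optional arguments $Y_1,\ldots,Y_m,Z_1,\ldots,Z_{m'}$, such that in every play
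\[
a\succeq^\rho b\quad\text{iff}\quad\sum_{i,j}c_{ij}\,y_iz_j\ge0 .
\]
Here $y_0=z_0=1$, and the other $y_i,z_j\in\{0,1\}$ indicate whether $Y_i$ and $Z_j$ are played.
\end{lemma}
\begin{proof}
Fix types $X,s,t$ that violate \eqref{eq:redistribution}, with $|s|+|t|$ minimal. Neither $s$ nor $t$ is $0$, since otherwise both sides would be the same type. Write $s=s_0+\one p$ and $t=t_0+\one q$, and put $s_1=s$ and $t_1=t$.

\emph{Construction.} Each of $Y_0,\ldots,Y_m$ is the root of its own tree of type $p$, and each of $Z_0,\ldots,Z_{m'}$ is the root of its own tree of type $q$. The arguments $Y_0$ and $Z_0$ are not optional. For a pair $(i,j)$, we use two kinds of gadgets.
\begin{itemize}
\item A \emph{split gadget} is a fresh tree of type $X+\one{s_0}+\one{t_0}$. The displayed attacker of type $s_0$ becomes a target of $Y_i$, and the displayed attacker of type $t_0$ becomes a target of $Z_j$.
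\item A \emph{merged gadget} is a fresh tree of type $X+\one{s_0+t_0}+\one0$. The displayed attacker of type $s_0+t_0$ becomes a target of both $Y_i$ and $Z_j$.
\end{itemize}
In a play, the roots of these gadgets have the types
\[
X+\one{s_{y_i}}+\one{t_{z_j}}\qquad\text{and}\qquad X+\one{s_{y_i}+t_{z_j}}+\one0 .
\]
If $y_iz_j=0$, the two types are equally strong, by the minimality of $|s|+|t|$. If $y_iz_j=1$, they are the two sides of the fixed violation. By totality, we can name these two sides $\alpha$ and $\beta$ so that $\alpha\succ\beta$. Call the kind of gadget that produces $\alpha$ \emph{strong} and the other kind \emph{weak}.

For every $(i,j)$, create $|c_{ij}|$ couples, each consisting of one strong and one weak gadget for $(i,j)$. If $c_{ij}>0$, the weak root of each couple attacks $a$ and the strong root attacks $b$. If $c_{ij}<0$, the weak root attacks $b$ and the strong root attacks $a$. There are no further attacks. All trees have constant size, so the debate has polynomial size and constant depth.

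\emph{Correctness.} Fix a play. Call a couple \emph{active} if $y_iz_j=1$. Let $N^+$ and $N^-$ be the numbers of active couples with $c_{ij}>0$ and with $c_{ij}<0$, so that $\sum c_{ij}y_iz_j=N^+-N^-$. Each inactive couple gives $a$ and $b$ equally strong attackers, which we match with each other. The remaining attackers of $a$ are $N^-$ of type $\alpha$ and $N^+$ of type $\beta$. The remaining attackers of $b$ are $N^+$ of type $\alpha$ and $N^-$ of type $\beta$.

If $N^+\ge N^-$, we extend the matching to a bijection $a^-\to b^-$ that maps every remaining $\alpha$ to an $\alpha$. Then CT gives $a\succeq b$. If $N^+<N^-$, we extend it to a bijection $b^-\to a^-$ that maps every remaining $\alpha$ to an $\alpha$. This bijection also maps some $\beta$ to an $\alpha$, so SCT gives $b\succ a$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\rho$ be regular and not redistributive.
\begin{enumerate}[(a)]
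\item There is a simple debate with one optional argument per player that is won by whichever player decides second.
\item $\Winner_\rho$ is \PSPACE-hard on simple debates of depth at most $h_\rho$. For a fixed number $k\ge1$ of rounds, it is $\Sigma^p_k$-hard if Pro begins and $\Pi^p_k$-hard if Opp begins. In particular, $\Possible_\rho$ is \textbf{NP}-hard and $\Necessary_\rho$ is \textbf{coNP}-hard on these debates.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Lemma~\ref{lem:bilinear} to $2y_1z_1-y_1-z_1$, and give $Y_1$ to Pro and $Z_1$ to Opp. Pro wins a play iff $y_1=z_1$.

For (b), take a quantified Boolean formula as in Section~\ref{sec:background}, with variables $y_1,\ldots,y_m$, and let its 3-CNF $\varphi$ have $N$ clauses. Introduce a variable $z_{\gamma,\nu}$ for each clause $\gamma$ and each of the at most seven assignments $\nu$ to the variables of $\gamma$ that satisfy $\gamma$. The number of variables of $\gamma$ on which $y$ differs from $\nu$ is the affine function
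\[
H_{\gamma,\nu}(y)=\sum_{i:\,\nu(y_i)=0}y_i+\sum_{i:\,\nu(y_i)=1}(1-y_i).
\]
Define
\[
f(y,z)=-N+\sum_{\gamma,\nu}z_{\gamma,\nu}\bigl(1-H_{\gamma,\nu}(y)\bigr).
\]
Both $f$ and $-f-1$ have the form required by Lemma~\ref{lem:bilinear}, with polynomially bounded coefficients. The factor $1-H_{\gamma,\nu}(y)$ equals $1$ if $y$ extends $\nu$, and is at most $0$ otherwise. So $\max_zf(y,z)$ is minus the number of clauses that $y$ violates. Therefore,
\[
\exists z\colon f(y,z)\ge0\ \iff\ y\models\varphi,
\qquad\quad
\forall z\colon -f(y,z)-1\ge0\ \iff\ y\models\neg\varphi .
\]
Apply Lemma~\ref{lem:bilinear} to $f$ if the innermost block is existential, and to $-f-1$ otherwise. Each quantifier block becomes a round containing the corresponding arguments $Y_i$. Existential rounds belong to Pro and universal rounds to Opp. All arguments $Z_{\gamma,\nu}$ and all non-optional arguments join the last round and belong to its player. By the two equivalences, Pro is the winner iff the formula is true.
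\end{proof}

\begin{corollary}
For the categoriser and the burden-based semantics on simple debates of depth at most $3$, each problem in Theorem~\ref{thm:hard}(b) is complete for the class named there.
\end{corollary}
\begin{proof}
We can take $X=0$ and $s=t=\one0$ in Lemma~\ref{lem:bilinear}, which gives depth $3$. At this depth, categoriser values and burden numbers are rationals of polynomial bit length, and $\Bur_i=\Bur_3$ for all $i\ge3$. So a play can be evaluated in polynomial time, and membership follows by quantifying over the rounds.
\end{proof}

Combining Theorems~\ref{thm:saddle}, \ref{thm:ptime} and~\ref{thm:hard} with Proposition~\ref{prop:acyclic}, we obtain the dichotomy.

\begin{theorem}\label{thm:dichotomy}
For every regular semantics $\rho$, exactly one of the following holds.
\begin{enumerate}[(a)]
\item The semantics $\rho$ agrees with $\dbs$ on all acyclic \AAF{}s. The winner of a simple debate does not depend on the schedule and is computable in polynomial time.
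\item The semantics $\rho$ differs from $\dbs$ on some acyclic \AAF. The winner of some simple debate depends on the schedule, and $\Winner_\rho$ is \PSPACE-hard on simple debates of bounded depth.
\end{enumerate}
\end{theorem}

\section{Characterisation of the Discussion-based Semantics}\label{sec:characterisation}

It remains to consider ties in cyclic \AAF{}s. For these, we require that a strict preference has a reason at some finite depth.

\begin{definition}
A semantics $\rho$ is \emph{finitely witnessed} if, whenever $a\succ^\rho_F b$, there is a $k$ such that $(a,k)\succ^\rho(b,k)$ holds in $F^{(k)}$.
\end{definition}

All three of our example semantics are finitely witnessed. The discussion counts and burden numbers of $(v,k)$ equal those of $v$ up to index $k$. The value $\Cat((v,k))$ results from $k$ iterations of the categoriser equations, starting from the constant $1$, and this iteration converges to $\Cat(v)$ \cite{Pu}.

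\begin{theorem}\label{thm:characterisation}
Every regular, order-invariant semantics agrees with $\dbs$ on all acyclic \AAF{}s, and in every \AAF{} on all pairs of arguments that $\dbs$ ranks strictly. The semantics $\dbs$ is the only one that is regular, order-invariant and finitely witnessed.
\end{theorem}
\begin{proof}
Let $\rho$ be regular and order-invariant. By Theorem~\ref{thm:hard}(a), it is redistributive. So the first claim follows from Propositions~\ref{prop:acyclic} and~\ref{prop:cyclic}.

Suppose that $\rho$ is also finitely witnessed, and let $a\simeq^{\dbs}_F b$. By \eqref{eq:unfolding}, $(a,k)$ and $(b,k)$ are equally strong in $F^{(k)}$ under $\dbs$ for every $k$, and hence also under $\rho$. So neither $a\succ^\rho_F b$ nor $b\succ^\rho_F a$ holds, and totality gives $a\simeq^\rho_F b$. Thus $\rho=\dbs$. Conversely, $\dbs$ is regular and finitely witnessed, and it is order-invariant by Theorem~\ref{thm:saddle}.
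\end{proof}

One might expect order-invariance to force the ties in cyclic \AAF{}s as well. It does not, even for semantics that ignore the names of arguments.

\begin{proposition}\label{prop:exotic}
There is a regular, order-invariant semantics that is invariant under isomorphisms and differs from $\dbs$.
\end{proposition}
\begin{proof}
Let $c(v)=1$ if $v$ attacks itself, and $c(v)=0$ otherwise. Let $\ell(v)\in\Zx$ be the unique solution of
\begin{equation}\label{eq:ell}
\ell(v)+x\sum_{u\in v^-}\ell(u)=c(v)\qquad(v\in A).
\end{equation}
The determinant of this linear system is a polynomial with constant term $1$, so each $\ell(v)$ is a rational function. A rational function has a limit in $\mathbb R\cup\{\pm\infty\}$ as the real variable $x$ tends to $1$ from below. Write $f\unrhd f'$ if this limit for $f-f'$ is not $-\infty$. This is a total preorder that is compatible with sums, and it is strict exactly when the limit is $+\infty$. Define
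\[
a\succeq^*b\quad\text{iff}\quad d(a)>d(b),\ \text{ or }\ d(a)=d(b)\text{ and }\ell(a)\unrhd\ell(b).
\]

\emph{Regularity.} Totality, independence and invariance under isomorphisms are clear. Let $\iota\colon a^-\to b^-$ be injective with $\iota(u)\succeq^*u$ for all $u$, so that $d(\iota(u))\ge d(u)$. If $\iota$ is not surjective or one of these inequalities is strict, then $d(a)>d(b)$ by \eqref{eq:d}. Otherwise $d(a)=d(b)$ and
\[
\ell(a)-\ell(b)=c(a)-c(b)+x\sum_{u\in a^-}\bigl(\ell(\iota(u))-\ell(u)\bigr).
\]
No summand tends to $-\infty$, and the summand of $u$ tends to $+\infty$ if $\iota(u)\succ^*u$. This proves CT and SCT.

\emph{Order-invariance.} Take a debate, with $g$ and $V$ as in Section~\ref{sec:series}. If $V\ne0$, then by Theorem~\ref{thm:saddle} one player enforces a non-zero margin in their favour under every schedule. So let $V=0$. Each $g(u)$ is a rational function, because $g$ solves the linear system $g(u)=r(u)-x\,g(\sigma(u))$ for any play $\sigma$ that consists of optimal choices. In such a play $\Delta(\sigma)=0$, and Lemma~\ref{lem:identity}, applied to \eqref{eq:ell}, shows that $\ell(a)-\ell(b)$ equals
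\[
W(\sigma)=\sum_{u:\,u\in\sigma(u)}g(u).
\]
The contribution of $u$ to this sum is $g(u)$ or $0$ and depends only on $\sigma(u)$. Let $\sigma^*(u)$ be an optimal choice whose contribution is, among the optimal choices, $\unrhd$-largest if Pro owns $u$ and $\unrhd$-smallest if Opp owns $u$.

Suppose that $W(\sigma^*)\unrhd0$ and that Pro follows $\sigma^*$ in a play $\sigma$. If some choice of Opp is not optimal, then $\Delta(\sigma)>0$ by \eqref{eq:margin}. Otherwise, $\Delta(\sigma)=0$ and $W(\sigma)\unrhd W(\sigma^*)\unrhd0$. Pro wins in both cases. If instead $W(\sigma^*)$ tends to $-\infty$ and Opp follows $\sigma^*$, then likewise either $\Delta(\sigma)<0$, or $\Delta(\sigma)=0$ and $W(\sigma)$ tends to $-\infty$. So Opp wins. Neither argument depends on the schedule.

\emph{Difference from $\dbs$.} Consider the \AAF{} with the attacks
\[
u\to u,\quad u\to v,\quad v\leftrightarrow w,
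\qquad\qquad
u'\leftrightarrow u'',\quad u'\to v',\quad v'\leftrightarrow w'.
\]
Since $d(u)=d(u')=1/(1+x)$, we have $d(v)=d(v')$, so $v\simeq^{\dbs}v'$. However, $\ell(v')=0$, whereas $\ell(v)=-x/((1+x)(1-x^2))$ tends to $-\infty$. Hence $v'\succ^*v$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We asked for which ranking-based semantics it is of no use to have the last word, in debates where the targets of different arguments are chosen separately. Among the regular, finitely witnessed semantics, the discussion-based semantics is the only one. On simple debates, the same property separates easy from hard: the winner is computable in polynomial time if a regular semantics agrees with the discussion-based semantics on acyclic frameworks, and the problem is \PSPACE-hard otherwise. The discussion-based semantics ignores how defenders are distributed over attackers, which is the reason why it violates distributed-defense precedence. Our results show that a regular semantics can take this distribution into account on acyclic frameworks only by giving up both order-invariance and, unless $\PTIME=\PSPACE$, tractable debates.

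Our converse results rely on totality and strict counter-transitivity. They do not cover partial rankings, or semantics that look only at the strongest attacker. Classifying the order-invariant semantics in these larger classes is left for future work.

\end{document}
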